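\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Rh}{\widehat{\mathbb R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Two circles and $4d-5$ points]{Two circles and the angles at which
$4d-5$ points do phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 94A12, 14P05, 14N15}

\begin{document}

\begin{abstract}
Kim's nineteen vectors for phase retrieval in $\C^6$ are the case $d=6$
of the following scheme: sample the modulus of a polynomial of degree
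less than $d$ at $2d-1$ points of one line or circle and at $2d-4$
points of another. We determine exactly when the points can be chosen
so that the scheme works. The dimension must be even, and the curves
must cross at an angle $\theta$ with $0<|\theta-\pi/2|<\pi/(2d-2)$.
Fewer points on the second curve never suffice. The obstruction is the
degree of a $q$-Wronski map, graded by the Cauchy index. It also yields
a reality theorem of Shapiro type, with the sharp threshold
$\theta<\pi/(d-1)$.
\end{abstract}

\maketitle

\section{Statement}

Fix $d\ge3$. A subset $Z$ of the Riemann sphere \emph{does phase
retrieval} if any two complex polynomials $f,g$ of degree $\le d-1$
with $|f|=|g|$ on $Z$ differ by a unimodular factor; the value at
$\infty$ is the coefficient of $z^{d-1}$. For finite $Z\subset\C$ this
says that the vectors $(1,\bar z,\dots,\bar z^{d-1})$, $z\in Z$, do
phase retrieval in $\C^d$. A generic family of $4d-4$ vectors has this
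property \cite{CEHV}. Bodmann and Hammen \cite{BH}, using a theorem of
Jaming \cite{Jaming}, reached $4d-4$ with points on two circles, $2d-1$
of them on the first. Computer certificates have given $4d-5$ vectors
for $d=4$ \cite{Vinzant} and for $d=6$ \cite{Kim}. Kim's example has
the same shape as that of Bodmann and Hammen: eleven points on one line
and eight on another, which meets the first at the angle
$\arccos\frac7{25}\approx73.7^\circ$. Which angles, and which
dimensions, allow this saving? We give the complete list.

Lines count as circles. For distinct circles $\Gamma,\Gamma'$, let
$m_d(\Gamma,\Gamma')$ be the least size of a set
$Z\subset\Gamma\cup\Gamma'$ that does phase retrieval and has at least
$2d-1$ points on $\Gamma$. If the circles cross, $\theta\in(0,\pi/2]$
denotes their angle. The pair is \emph{resonant} if the circles cross
and $\sin k\theta=0$ for some $1\le k\le d-1$.

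\begin{theorem}\label{thm:main}
If the pair is resonant, no subset of $\Gamma\cup\Gamma'$ does phase
retrieval. If the circles cross and
\begin{equation}\label{eq:window}
d\ \text{is even},\qquad
\frac{d-2}{d-1}\cdot\frac\pi2<\theta<\frac\pi2 ,
\end{equation}
then $m_d(\Gamma,\Gamma')=4d-5$. In every other case, including tangent
and disjoint circles, $m_d(\Gamma,\Gamma')=4d-4$.
\end{theorem}

Thus Kim's two lines allow the saving for $d=4$ and $d=6$, and in no
other dimension. The main work is the lower bound, which comes from a
count of real solutions. Let $0<\theta<\pi/2$ be nonresonant, and put
$\zeta=e^{i\theta}$ and $[k]=\sin k\theta/\sin\theta$. For polynomials
$U=\sum u_\mu t^\mu$ and $V=\sum v_\nu t^\nu$ of degree $\le d-1$ put
\begin{equation}\label{eq:B}
B(U,V)(t)=\frac{V(\zeta t)U(\bar\zeta t)-U(\zeta t)V(\bar\zeta t)}
{(\zeta-\bar\zeta)\,t}
=\sum_{\mu,\nu}[\nu-\mu]\,u_\mu v_\nu\,t^{\mu+\nu-1}.
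\end{equation}
This $q$-Wronskian is a constant multiple of $\mathcal W(U,V)/t$ in the
notation of \cite{Kim}. Up to a scalar it depends only on the
\emph{plane} spanned by $U$ and $V$. A plane is \emph{real} if it has a
basis of real polynomials.

A \emph{path} is a sequence of positive integers $n_0,\dots,n_{d-3}$,
called heights, that begins and ends at $1$ and has steps $0,\pm1$. Give
the steps the weights
\[
n\to n+1:\ \ \sgn\bigl([2n][2n+2]\bigr),\qquad
n+1\to n:\ \ 1,\qquad
n\to n:\ \begin{cases}y+y^{-1}&\text{if }[2n-1][2n+1]>0,\\
0&\text{otherwise.}\end{cases}
\]
Let $M(y)$ be the sum over all paths of the product of the weights, and
let $\|M\|$ be the sum of the absolute values of its coefficients. Only
$[1],\dots,[d-1]$ occur in $M$. Table~\ref{tab:six} lists the case
$d=6$.

\begin{theorem}\label{thm:count}
Let $0<\theta<\pi/2$ be nonresonant.
\begin{enumerate}
\item[(a)] Let $p$ be monic of degree $2d-4$ with distinct real roots.
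If $M\ne0$, then $B$ is proportional to $p$ on some real plane. For
almost every such $p$ there are at least $\|M\|$ such planes. Moreover,
$M=0$ if and only if \eqref{eq:window} holds.
\item[(b)] If $\theta<\pi/(d-1)$, every complex plane for which $B$ has
only real roots is real. This is false if $\theta>\pi/(d-1)$.
\end{enumerate}
\end{theorem}

The value $M(1)$ gives an obstruction that does not depend on how the
points are divided between the circles.

\begin{theorem}\label{thm:free}
If two circles cross at a nonresonant angle and $M(1)\neq0$, then no
$4d-5$ points of their union do phase retrieval. In particular, for
$d=6$, two crossing circles contain nineteen points that do phase
retrieval if and only if $72^\circ<\theta<90^\circ$.
\end{theorem}

\begin{table}[h]
\begin{tabular}{c|ccccc}
$\theta$&$(0^\circ,36^\circ)$&$(36^\circ,45^\circ)$&$(45^\circ,60^\circ)$
&$(60^\circ,72^\circ)$&$(72^\circ,90^\circ)$\\ \hline
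$M$&$\eta^3+3\eta$&$\eta^3+2\eta$&$\eta^3-2\eta$&$-\eta$&$0$\\
$\|M\|=|M(1)|$&$14$&$12$&$4$&$2$&$0$
\end{tabular}
\medskip
\caption{The obstruction for $d=6$, with $\eta=y+y^{-1}$.}\label{tab:six}
\end{table}

The grading by $y$ is needed for Theorem~\ref{thm:main}: for $d=8$ and
$60^\circ<\theta<72^\circ$ one finds $M=4\eta-\eta^3$, which is nonzero
but vanishes at $y=1$. In such cases we do not decide whether $4d-5$
points with at most $2d-2$ on each circle can do phase retrieval.

As $\theta\to0$, $B$ tends to the ordinary Wronskian. There the analogue
of Theorem~\ref{thm:count}(b) is the theorem of Eremenko and Gabrielov
on rational functions with real critical points \cite{EG1}. For parallel
lines the analogue is due to Mukhin, Tarasov and Varchenko \cite{MTV},
and it gives another route to the tangent case of
Theorem~\ref{thm:main}. Our method of adding roots at widely separated
scales, one Schubert cell at a time, is that of \cite{EG2}, where the
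ungraded degree of the real Wronski map is computed. For even $d$ that
map omits some polynomials \cite{EG3}, though none with only real roots.
The idea of reweighting the components above the real-rooted polynomials
to obtain a larger degree appears in work of Levinson and Purbhoo
\cite{LP}. The proofs below do not rely on these results.

\section{Verification}

We reduce phase retrieval to an equation for $B$, construct point sets
for which the equation has no real solution, and then count its real
solutions with signs. No machine computation is used.

\subsection*{Reduction to polynomials}
This step extends the reduction in \cite{Kim}. Regard polynomials of
degree $\le d-1$ as binary forms of degree $d-1$. M\"obius maps act
linearly on forms, so they preserve the problem, and we take
$\Gamma=\Rh=\R\cup\{\infty\}$. On $\Gamma$ the difference $|f|^2-|g|^2$
is a form of degree $2d-2$. Hence any $2d-1$ points of $\Gamma$ carry
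the same information as all of $\Gamma$.

Parametrize $\Gamma'$ by a M\"obius map
$\varphi(t)=(\alpha t+\beta)/(\gamma t+\delta)$, $t\in\Rh$. For
crossing circles we may take $\varphi(t)=\zeta t$. If
$\sin k\theta=0$, then $z^k$ is real on both lines, so $1+iz^k$ and
$1-iz^k$ have equal moduli there. This settles the resonant case, and
\emph{from now on the pair is nonresonant}. For real $U,V$ of degree
$\le d-1$ and real $t$, put
\[
\Bez(z,z')=\frac{V(z)U(z')-U(z)V(z')}{z-z'},\qquad
B_\varphi(U,V)(t)=|\gamma t+\delta|^{2d-4}
\Bez\bigl(\varphi(t),\overline{\varphi(t)}\bigr).
\]
Then $B_\varphi(U,V)$ is a real polynomial of degree $\le2d-4$, equal to
\eqref{eq:B} when $\varphi(t)=\zeta t$.

\begin{proposition}\label{prop:reduction}
We have $B_\varphi(U,V)\ne0$ for all independent real $U,V$. Let
$S\subset\R$ be finite with $\varphi(S)\cap\Gamma=\emptyset$, and put
$Z=\Gamma\cup\varphi(S)$ and $p_S=\prod_{s\in S}(t-s)$. If
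$|S|\ge2d-3$, then $Z$ does phase retrieval. If $|S|=2d-4$, then $Z$
fails exactly when $B_\varphi(U,V)$ is proportional to $p_S$ for some
independent real $U,V$. In that case every pair $f,g$ exhibiting the
failure has $|f|^2-|g|^2$ proportional to $\im(V\overline U)$ for some
such $U,V$.
\end{proposition}

\begin{proof}
If $B_\varphi(U,V)=0$, then $V/U$ maps both circles into $\Rh$, so it is
invariant under the product of the reflections in them. As $V/U$ is
nonconstant of degree $\le d-1$, this product has order $\le d-1$. But
the product is conjugate to a rotation by $2\theta$ for crossing
circles, and has infinite order otherwise. This contradicts
nonresonance.

Let $f,g$ exhibit a failure, and let $\#$ denote conjugation of
coefficients. Then $ff^\#=gg^\#\ne0$. Write $f=hu$ and $g=hv$ with $u,v$
coprime. From $uu^\#=vv^\#$ we get $\deg u=\deg v$ and $v\mid u^\#$, so
$v=\omega u^\#$ with $|\omega|=1$. Write $u=U+iV$ with $U,V$ real. They
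are independent, since $g$ is not a unimodular multiple of $f$. Now
\[
|f(z)|^2-|g(z)|^2=-4|h(z)|^2\im\bigl(V(z)\overline{U(z)}\bigr)
=-4|h(z)|^2\,(\im z)\,\Bez(z,\bar z).
\]
Let $e=\deg h$. Then $\Bez$ has degree $\le d-2-e$ in each variable, so
$|\gamma t+\delta|^{2(d-2-e)}\Bez(\varphi,\bar\varphi)$ is a nonzero
polynomial of degree $\le2d-4-2e$. Hence $|S|\le e+(2d-4-2e)=2d-4-e$.
If $|S|=2d-4$, then $h$ is constant and $B_\varphi(U,V)$ vanishes on
$S$. Conversely, if $B_\varphi(U,V)$ vanishes on $S$, the pair $U\pm iV$
exhibits a failure.
\end{proof}

Until further notice $\varphi(t)=\zeta t$ with $0<\theta<\pi/2$. The
Grassmannian of real planes is the union of the Schubert cells
$X_{a,b}$, $0\le a<b\le d-1$. A plane $P\in X_{a,b}$ has a unique
\emph{standard basis} $U,V$, monic of degrees $a,b$, with $v_a=0$. We
orient the cell by the coordinates
\[
(u_0,\dots,u_{a-1},\,v_0,\dots,v_{a-1},v_{a+1},\dots,v_{b-1}).
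\]
Its dimension is $\ell=a+b-1$, and its closure is the union of the
$X_{a',b'}$ with $a'\le a$ and $b'\le b$. By \eqref{eq:B},
\[
w(P)=B(U,V)/[b-a]
\]
is monic of degree $\ell$. Taken up to scale, $w$ is a continuous map
from the compact Grassmannian to $\R\mathrm P^{2d-4}$. On the boundary
of $X_{a,b}$ the degree of $w(P)$ drops, so $w$ maps $X_{a,b}$
\emph{properly} to the monic polynomials of degree $\ell$. We orient the
latter by their coefficients in ascending order.

We also record how the signs $\sigma_k=\sgn[k]$ behave. With
$\theta=\pi/2-\psi$,
\begin{equation}\label{eq:trig}
\sin(2n+1)\theta=(-1)^n\cos(2n+1)\psi,\qquad
\sin2n\theta=(-1)^{n-1}\sin2n\psi .
\end{equation}
In particular the angles in \eqref{eq:window} are nonresonant. The
sequence $\psi,3\psi,5\psi,\dots$ has step less than $\pi$, so it cannot
jump over $[\pi/2,3\pi/2]$. Hence, for odd $K\le d-1$,
\begin{equation}\label{eq:alternate}
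\sigma_1,\sigma_3,\dots,\sigma_K\ \text{alternate}
\quad\Longleftrightarrow\quad K\psi<\pi/2 .
\end{equation}
For even $d$ and $K=d-1$ this is condition \eqref{eq:window}.

\subsection*{The construction}
Under \eqref{eq:window}, a pair of opposite points far from the earlier
ones prevents the two degrees of a real plane from both rising by one.

\begin{proposition}\label{prop:construction}
Assume \eqref{eq:window}. Let
$S=\{1,\pm T_1,\dots,\pm T_{d-3},T_{d-2}\}$, where each $T_j$ is
sufficiently large in terms of $d$, $\theta$ and its predecessors. Then
no real plane has $w=p_S$.
\end{proposition}

\begin{proof}
Put $p_0=t-1$ and $p_j=(t^2-T_j^2)p_{j-1}$. We show by induction on
$j\le d-3$ that $w=p_j$ has no solution in a cell $X_{a,b}$ with $a,b$
both odd. For $j=0$ the only cell of the right dimension is $X_{0,2}$.

Suppose that the step to $j$ fails for a sequence $T_j=T\to\infty$.
Along a subsequence, the solutions lie in one cell $X_{a,b}$ with $a,b$
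odd and converge to some $P_0\in X_{a',b'}$. Then $w(P_0)=p_{j-1}$, so
$a'+b'=a+b-2$. The induction hypothesis excludes $(a-2,b)$ and
$(a,b-2)$, so $(a',b')=(a-1,b-1)$. Since $a<b-1$, the solutions have
bases
\[
xt^a+t^{a-1}+\cdots,\qquad x't^b+t^{b-1}+\cdots
\]
converging to the standard basis of $P_0$. Put $k=b-a$. For these bases
the three highest coefficients of $B$ are
\[
[k]\,xx',\qquad [k-1]\,x+[k+1]\,x',\qquad [k]+o(1),
\]
while those of $p_j$ are $1$, $O(1)$ and $-T^2+O(1)$. Therefore
\[
xx'=-(1+o(1))\,T^{-2},\qquad [k-1]\,x+[k+1]\,x'=O(T^{-2}).
\]
As $k$ is even and $k\le d-2$, \eqref{eq:alternate} gives
$[k-1][k+1]<0$. So for some $c>0$ and all large $T$ in the sequence,
\[
O(T^{-4})=\bigl([k-1]x+[k+1]x'\bigr)^2\ge4[k-1][k+1]\,xx'\ge c\,T^{-2}.
\]
This is impossible, and the induction is complete.

The only cell of dimension $\deg p_{d-3}=2d-5$ is $X_{d-3,d-1}$, and its
indices are odd. So $p_{d-3}$ lies outside the image of the real
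Grassmannian in $\R\mathrm P^{2d-4}$. The image is closed, so it also
omits $(1-t/T_{d-2})p_{d-3}$ when $T_{d-2}$ is large.
\end{proof}

One may take the $T_j$ integral and $\zeta\in\mathbb Q(i)$. After
clearing denominators, Propositions~\ref{prop:reduction} and
\ref{prop:construction} then give $4d-5$ vectors over $\mathbb Z[i]$
that do phase retrieval, for every even $d\ge4$.

\subsection*{The computation}
Let $\mathcal R_\ell$ be the set of monic polynomials of degree $\ell$
with distinct real roots. It is open and connected. The key observation
is that \emph{if $w(P)\in\mathcal R_\ell$, then $U$ and $V$ are
coprime}. Indeed, a nonconstant real common factor $h$ would give
$B(U,V)$ the factor $h(\zeta t)h(\bar\zeta t)$, which is nonconstant and
nonnegative on $\R$. A polynomial with only simple real roots has no
such factor.

Let $\wind(V/U)$ be the topological degree of $V/U\colon\Rh\to\Rh$; for
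a standard basis this is the Cauchy index of $U/V$. On the coprime pairs
in $X_{a,b}$ the integer
\[
\ind P=\sigma_{b-a}\wind(V/U)
\]
is locally constant. So for each $j$, the part of
$w^{-1}(\mathcal R_\ell)\cap X_{a,b}$ with index $j$ is open, maps
properly to $\mathcal R_\ell$, and has a Brouwer degree of its own. In
other words,
\[
D_{a,b}(y)=\sum_{P\in X_{a,b},\ w(P)=p}\sgn(P)\,y^{\ind P},
\qquad \sgn(P)=\sgn\det dw(P),
\]
does not depend on the regular value $p\in\mathcal R_\ell$. Put
\[
\epsilon_k=\sigma_k\sigma_{k+1},\qquad
c_k=\sigma_{k+1}(-\epsilon_k)^k,\qquad\text{so that}\qquad
c_{2n}=\sigma_{2n+1},\quad c_{2n-1}=-\sigma_{2n-1}.
\]
Clearly $D_{0,1}=y$. Appendix~\ref{app:recursion} proves that for the
other cells, with $k=b-a$,
\begin{equation}\label{eq:recursion}
D_{a,b}=\epsilon_{k-1}^{\,b-1}\,y^{c_{k-1}}D_{a,b-1}
+(-1)^b\epsilon_k^{\,a-1}D_{a-1,b},
\end{equation}
where a term is omitted if its cell does not exist.

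\begin{proposition}\label{prop:degree}
There is a fourth root of unity $\kappa$ with
$D_{d-2,d-1}(iy)=\kappa M(y)$.
\end{proposition}

\begin{proof}
Since $\sigma_1=\sigma_2=1$, the recursion gives $D_{0,2}=1$. It also
gives $D_{d-2,d-1}=\pm D_{d-3,d-1}$. Expand $D_{d-3,d-1}$ as a sum over
chains of cells from $(0,2)$ to $(d-3,d-1)$, and take the steps two at a
time. The heights $n=(b-a)/2$ form a path. Using $a\equiv b\pmod 2$, the
weight of a double step starting at $(a,b)$ is
\begin{align*}
n\to n+1:&\quad\epsilon_{2n}^{b}\epsilon_{2n+1}^{b+1}
 =\epsilon_{2n+1}(\sigma_{2n}\sigma_{2n+2})^b,\\
n+1\to n:&\quad\epsilon_{2n+1}^{a}\epsilon_{2n}^{a+1}
 =\epsilon_{2n}(\sigma_{2n}\sigma_{2n+2})^b,\\
n\to n:&\quad(-1)^{b+1}\bigl(y^{\sigma_{2n+1}}-y^{-\sigma_{2n-1}}\bigr).
\end{align*}
The first line uses $c_{2n}+c_{2n+1}=0$. The last line adds the routes
through $(a,b+1)$ and $(a+1,b)$. It vanishes if
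$\sigma_{2n-1}\ne\sigma_{2n+1}$. Otherwise both signs equal
$\sigma_{2n}$, because $[2n-1]+[2n+1]=2\cos\theta\,[2n]$, and the weight
is $(-1)^{b+1}\sigma_{2n}(y-y^{-1})$.

Multiply the weight of each double step from $(n,b)$ to $(n',b')$ by
$\sigma_{2n}^b\sigma_{2n'}^{b'}$. The product along a path is unchanged,
since $\sigma_2=1$. The nonzero weights become $\epsilon_{2n+1}$,
$\epsilon_{2n}$ and $(-1)^{b+1}(y-y^{-1})$. Each rise from $n$ is
matched by a fall to $n$, and together they contribute
$\sigma_{2n}\sigma_{2n+2}$. The index $b$ starts even and changes parity
exactly at the level steps. So $r$ level steps contribute
$(-1)^{r(r+1)/2}(y-y^{-1})^r$. Replacing $y$ by $iy$ turns this into
$(y+y^{-1})^r$ for even $r$, and into $-i(y+y^{-1})^r$ for odd $r$.
Finally, $r\equiv d-3\pmod2$ on every path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(a) By Proposition~\ref{prop:degree}, the coefficient of $y^j$ in $M$ is
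up to sign the degree of $w$ over $\mathcal R_{2d-4}$ on the planes of
index $j$. This gives the first two assertions.

Suppose $[2n-1][2n+1]>0$ for some $n\ge1$ with $2n+1\le d-1$, and take
the least such $n$. A path of nonzero weight has no level step below
height $n$, so it has at most $d-1-2n$ level steps. Exactly one path
attains this number: it rises to $n$, stays there, and falls back. So
$M$ has leading term $\pm y^{d-1-2n}$ and is nonzero.

Suppose there is no such $n$. Then every level step has weight zero. If
$d$ is even, this case is \eqref{eq:window}, by \eqref{eq:alternate}.
Every path then has odd length, hence a level step, and $M=0$. If $d$ is
odd, \eqref{eq:alternate} gives $(d-2)\psi<\pi/2$, hence
$(d-1)\psi<\pi$. By \eqref{eq:trig} every rise has weight $-1$. Thus
$M=\pm C_{(d-3)/2}\ne0$, where $C_n$ is the $n$th Catalan number.

(b) By its leading coefficient, $B$ is nonzero on every complex plane.
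It is linear in the Pl\"ucker coordinates, so it defines a finite, hence
open, map $\mathrm{Gr}(2,\C^d)\to\C\mathrm P^{2d-4}$. Its fibres have at
most $\deg\mathrm{Gr}(2,\C^d)=C_{d-2}$ points. If $\theta<\pi/(d-1)$,
all $\sigma_k$ equal $1$. Then $\|M\|=M(1)$ is the number of maximal
chains of cells, which is $C_{d-2}$. By (a), the fibre over almost every
$p\in\mathcal R_{2d-4}$ is entirely real. The image of the nonreal
planes is open, so it misses the closure of $\mathcal R_{2d-4}$ in
$\C\mathrm P^{2d-4}$. That closure contains every nonzero polynomial of
degree $\le2d-4$ with only real roots.

If $\theta>\pi/(d-1)$, there is a $k$ with $2\le k\le d-2$ and
$[k-1]>0>[k+1]$. Take
\[
U=1+i[k+1]\,t,\qquad V=t^k\bigl(1-i[k-1]\,t\bigr).
\]
Then $B(U,V)=[k]\,t^{k-1}\bigl(1+[k-1][k+1]\,t^2\bigr)$ has only real
roots. The plane is not real, because its only elements of degree one
are the multiples of $U$.
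\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:reduction} gives $m_d\le4d-4$ for every
nonresonant pair.

\emph{Crossing circles.} If \eqref{eq:window} fails, then
Theorem~\ref{thm:count}(a) and Proposition~\ref{prop:reduction} show
that $2d-4$ points of $\Gamma'\setminus\Gamma$ never suffice. So
$m_d=4d-4$. If \eqref{eq:window} holds,
Proposition~\ref{prop:construction} gives $m_d\le4d-5$. For the reverse
inequality, take any $2d-5$ points of $\Gamma'\setminus\Gamma$ and set
one of them, $z_0$, aside. There remain $2(d-1)-4$ points, and $d-1$ is
odd. By the case just proved, some $f,g$ of degree $\le d-2$ exhibit a
failure on $\Gamma$ and the remaining points. Then $(z-z_0)f$ and
$(z-z_0)g$ exhibit a failure on $\Gamma$ and all $2d-5$ points.

\emph{Tangent and disjoint circles.} After a M\"obius map, $\Gamma=\Rh$
and $\Gamma'=\Gamma_{\tau_1}$ with $\tau_1\ge1$, where
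$\Gamma_\tau=\{|z-i\tau|=1\}$. Fix $0<\theta<\pi/(d-1)$ and put
$\tau_0=\cos\theta$. For $\tau_0\le\tau<1$ the circle $\Gamma_\tau$
crosses $\Gamma$ at the angle $\arccos\tau\le\theta$. So all the pairs
with $\tau_0\le\tau\le\tau_1$ are nonresonant. Choose
$A\in\mathrm{GL}_2(\R)$ mapping $\zeta\Rh$ to $\Gamma_{\tau_0}$,
parametrize $\Gamma_\tau$ by
$\varphi_\tau(t)=A(\zeta t)+i(\tau-\tau_0)$, and write
$B_\tau=B_{\varphi_\tau}$. Take any $2d-4$ points of
$\Gamma'\setminus\Gamma$. The M\"obius maps preserving both circles act
transitively on $\Gamma'\setminus\Gamma$, so we may assume that the
points avoid $\varphi_{\tau_1}(\infty)$. They then form a set
$\varphi_{\tau_1}(S)$ with $S\subset\R$.

Let $Y$ be the $(2d-3)$-dimensional manifold of nonzero real bivectors
$U\wedge V$. Let $Y_j\subset Y$ be the open set where the forms $U,V$
have no common zero and $\wind(V/U)=j$. The maps
$B_\tau\colon Y\to\R^{2d-3}$ are homogeneous, continuous in $\tau$ and
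nowhere zero. So the solutions of $B_\tau(U,V)=p_S$ form a compact
subset of $[\tau_0,\tau_1]\times Y$. They all lie over $\bigcup_jY_j$,
because a common factor $h$ of the forms would give the form $B_\tau$
the nonnegative factor $|h(\alpha t+\beta,\gamma t+\delta)|^2$. Hence
the mod $2$ degree of $B_\tau|_{Y_{d-3}}$ at $p_S$ does not depend on
$\tau$.

Up to a nonzero real constant, $B_{\tau_0}$ is the map \eqref{eq:B}
composed with the action of $A$ on forms. So this degree is congruent to
the coefficient of $y^{d-3}$, or of $y^{3-d}$, in $M$. Both coefficients
equal $1$, because $\theta<\pi/(d-1)$. Thus $B_{\tau_1}(U,V)=p_S$ has a
solution, and phase retrieval fails by
Proposition~\ref{prop:reduction}.
\end{proof}

\subsection*{Arbitrary points on the two circles}
We now identify $M(1)$ with the degree of the restriction of
$|f|^2-|g|^2$ to both circles at once.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
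Take the circles to be $\Rh$ and $\zeta\Rh$. Let $\mathcal H$ be the set
of functions $|f|^2-|g|^2$ with $f,g$ independent. Their coefficient
matrices are the Hermitian matrices of signature $(1,1)$. The
independent pairs form a principal bundle over $\mathcal H$ with
connected group $\mathrm U(1,1)$, so $\mathcal H$ is an orientable
manifold of dimension $4d-4$. Its closure adds the functions
$\pm|f|^2$.

Let $E$ be the space of pairs $(F,G)$ of real polynomials of degree
$\le2d-2$ whose coefficients agree at $t^0$ and at $t^{2d-2}$. It also
has dimension $4d-4$. Define $\Psi\colon\overline{\mathcal H}\to E$ by
$\Psi(H)=(H(t),H(\zeta t))$, $t\in\R$. By
Proposition~\ref{prop:reduction}, $\Psi$ vanishes only at $0$, so it is
proper by homogeneity. Let $E_+$ be the closed pointed convex cone of
pairs of nonnegative polynomials. The open set
$\Omega=E\setminus(E_+\cup-E_+)$ is connected, as $\dim E\ge3$, and
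$\Psi^{-1}(\Omega)\subset\mathcal H$. So $\Psi$ has a degree over
$\Omega$. We claim that it is $\pm M(1)$.

Take a regular value $p\in\mathcal R_{2d-4}$ of $w$ with $p(0)\ne0$. By
Proposition~\ref{prop:reduction}, the preimages of
$(0,\sin\theta\cdot tp)\in\Omega$ are the functions
$\im(V\overline U)$, where $U,V$ is the standard basis of a plane
$P\in X_{d-2,d-1}$ with $w(P)=p$. Consider the map
\[
(\rho,P,U_1,V_1)\longmapsto
\rho\,\im\bigl((V+iV_1)\overline{(U-iU_1)}\bigr)\in\mathcal H ,
\]
where $\rho>0$, $P\in X_{d-2,d-1}$, and $U_1,V_1$ are small real
polynomials with $\deg U_1\le d-1$ and $\deg V_1\le d-2$. It has $4d-4$
parameters, and its differential is injective wherever $U_1=V_1=0$.
Indeed, varying $(\rho,P)$ changes only the imaginary part of the
Hermitian matrix, and does so injectively. Varying $(U_1,V_1)$ changes
only the real part, by the matrix of
$\rho\re(V_1\overline U+V\overline{U_1})$. This vanishes only if
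$(V_1,U_1)$ is a multiple of $(V,-U)$, and the multiple is zero since
$\deg V_1<\deg V$. Thus we have local coordinates on $\mathcal H$ at all
the preimages. They are consistently oriented, because
$(0,\infty)\times X_{d-2,d-1}$ is connected.

On $E$ use the coordinates $F$ and $(G-F)/t$. We have
$F=\rho(UV_1+VU_1)$, and $(G-F)/t=\rho\sin\theta\,w(P)$ when
$U_1=V_1=0$. The Jacobian matrix of $\Psi$ is therefore block
triangular. Up to a fixed sign, its determinant has the sign of
\[
\sgn(P)\prod_{V(x)=0}U(x),
\]
the product being the determinant of multiplication by $U$ on
$\R[t]/(V)$. To find the sign of the product, perturb $V$ to have simple
roots, $m$ of them real. Then $\ind P$ is the sum of $\sgn(UV')$ over
the real roots, and $V'$ is negative at $\lfloor m/2\rfloor$ of them. So
the sign is
\[
(-1)^{(m-\ind P)/2+\lfloor m/2\rfloor}=(-1)^{\lfloor(\ind P)/2\rfloor}.
\]
Since $\ind P\equiv d-1\pmod2$, this is $i^{\ind P}$ times a fixed power
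of $i$. The degree of $\Psi$ thus has absolute value
$|D_{d-2,d-1}(i)|=|M(1)|$, as claimed.

If $M(1)\ne0$, the closed set $\Psi(\overline{\mathcal H})$ contains
$\overline\Omega$. Any $4d-5$ points of the two circles impose $4d-5$
linear conditions on $E$, so some nonzero $(F,G)\in E$ vanishes at all
of them. Having a zero, it is not interior to $E_+$ or to $-E_+$, so it
lies in $\overline\Omega$. It is therefore the restriction of a nonzero
$|f|^2-|g|^2$, and phase retrieval fails. The statement for $d=6$
follows from Table~\ref{tab:six} and Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{The recursion}\label{app:recursion}

We prove \eqref{eq:recursion}. Let $\ell=a+b-1\ge1$ and $k=b-a$. Choose
$p_0\in\mathcal R_{\ell-1}$ regular for $w$ on the cells $X_{a,b-1}$ and
$X_{a-1,b}$, and put $p_T=(t+T)p_0$ with $T\to+\infty$. Every limit
point of solutions of $w=p_T$ in $X_{a,b}$ is a solution $P_0$ of
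$w=p_0$ in one of these two cells. There are finitely many such $P_0$.
Fix one, with standard basis $U_0,V_0$.

\emph{Charts.} Near $P_0$, the closure of $X_{a,b}$ is parametrized by
the following bases:
\begin{align*}
\text{(I)}\quad&P_0\in X_{a,b-1}:&
\hat U&=t^a+\cdots,&\hat V&=xt^b+t^{b-1}+\cdots,&\hat v_a&=0;\\
\text{(II)}\quad&P_0\in X_{a-1,b}:&
\hat U&=xt^a+t^{a-1}+\cdots,&\hat V&=t^b+\cdots,&\hat v_{a-1}&=0.
\end{align*}
Order the free coefficients as on the smaller cell, with $x$ last. Put
$k_0=k-1$ in case (I) and $k_0=k+1$ in case (II), and let
$\epsilon=\sigma_k\sigma_{k_0}$. In the target, scale polynomials to the
form $\xi t^\ell+t^{\ell-1}+\cdots$, with $\xi$ as the last coordinate.

On $x=0$ we have $\xi=0$, the map is $w$ on the smaller cell, and
$\partial\xi/\partial x=[k]/[k_0]$. So the map is a local
diffeomorphism at $P_0$, of sign $\epsilon\sgn(P_0)$. For large $T$
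there is exactly one solution $P$ near $P_0$, and it is regular. Since
$p_T$ has $\xi>0$, this solution has $\sgn x=\epsilon$; in particular it
lies in $X_{a,b}$.

\emph{Signs.} The map
$(z_1,\dots,z_r,x)\mapsto(z_1/x,\dots,z_r/x,1/x)$ has Jacobian
$-x^{-r-2}$. Hence returning to monic polynomials in the target
contributes the sign $-1$.

In case (I) the standard basis is $U=\hat U$, $V=\hat V/x$. This change
of coordinates has $r=b-2$ and sign $-\epsilon^b$. Therefore
\[
\sgn(P)=\epsilon^{b-1}\sgn(P_0).
\]
In case (II) the standard basis is $U=\hat U/x$,
$V=\hat V-\hat v_aU$. Moving $x$ past the $b-1$ coordinates of $\hat V$
gives $(-1)^{b-1}$. The change of coordinates is then block triangular.
The block of $U$ has $r=a-1$ and sign $-\epsilon^{a+1}$. In the block of
$V$, the coordinate $\hat v_a$ is replaced in the same position by
$v_{a-1}=-\hat v_a/x$, and the others change by multiples of $\hat v_a$.
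This block has sign $-\epsilon$. Multiplying all the signs,
\[
\sgn(P)=(-1)^b\epsilon^{a-1}\sgn(P_0).
\]

\emph{Indices.} The integer $\wind(\hat V/\hat U)$ is the sum of the
local degrees of $\hat V/\hat U$ at the real zeros of $\hat V$. As
$T\to\infty$, the pair $(\hat U,\hat V)$ tends to the coprime pair
$(U_0,V_0)$, so the zeros that stay bounded contribute
$\wind(V_0/U_0)$. In case (II) there are no other zeros. In case (I)
there is one more, a simple real zero $t_*\sim-1/x$. There the
derivative of $\hat V/\hat U$ is asymptotic to $x\,t_*^{k-1}$, which has
sign $\epsilon(-\epsilon)^{k-1}$.

In both cases the passage to the standard basis has determinant $1/x$,
so it multiplies $\wind$ by $\epsilon$. Since
$\sigma_k\epsilon=\sigma_{k_0}$, we obtain
\[
\ind P=\ind P_0+\sigma_k(-\epsilon)^{k-1}\quad\text{in case (I)},\qquad
\ind P=\ind P_0\quad\text{in case (II)}.
\]
Finally $\epsilon=\epsilon_{k-1}$ in case (I), and
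$\epsilon=\epsilon_k$ in case (II). Summing over all $P_0$ gives
\eqref{eq:recursion}.

\end{document}
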